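# Observable operator models as approximators of block distributions: The worst-case exponent and a nearly maximal gain over hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how large a stationary model must be to reproduce the length-$L$ block distribution of a stationary source over $s$ letters, within a fixed total variation error $\varepsilon\in(0,1)$. In the worst case the answer is $s^{L/(1+\varepsilon)}$, up to factors polynomial in $L$, both for hidden Markov models (HMMs) and for valid observable operator models (OOMs). On individual sources the two classes can be almost as far apart as this allows. For every $\delta>0$ and all large $L$ there is a source whose OOM dimension is polynomial in $L$, with degree depending on $\delta$ and $s$, and which requires $s^{(1/(1+\varepsilon)-\delta)L}$ hidden states.

**Zusammenfassung:** Um die Verteilung der $L$-Blöcke einer stationären Quelle über $s$ Zeichen bis auf einen festen Variationsabstand $\varepsilon\in(0,1)$ anzunähern, brauchen stationäre HMMs und gültige OOMs im ungünstigsten Fall die Größe $s^{L/(1+\varepsilon)}$, bis auf in $L$ polynomielle Faktoren. Für jedes feste $\delta>0$ und große $L$ gibt es jedoch Quellen polynomieller OOM-Dimension, die $s^{(1/(1+\varepsilon)-\delta)L}$ verborgene Zustände erfordern.

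## 1 Introduction

This article takes up a question from section 4.4 of Jaeger's report [9]. Jaeger observes there that both HMMs and OOMs can model the cylinder distributions of any stationary source up to a given length. He expects OOMs to reach the same quality of approximation with fewer dimensions, and leaves the size of the saving open.

Section 2 makes the question precise. Section 3 determines the worst-case model size for fixed alphabet and fixed error. Its exponent is the same for the two classes, and this limits what any repair of the induction algorithm of [9] can achieve. Section 4 constructs sources of polynomial OOM dimension on which HMMs come arbitrarily close to their worst-case exponent. Thus the expected saving is at most polynomial in the block length when worst cases are compared, and nearly as large as possible on suitable sources. In both sections the hard source depends on the block length. Section 5 discusses earlier work.

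The main results are propositions 4 and 6.

## 2 Approximation of block distributions

Fix an alphabet $\Sigma$ with $s\ge2$ letters. We write $\log$ for the logarithm to base $s$. All processes $(X_t)_{t\in\mathbb Z}$ are stationary and are identified with their laws. We put $X_{[t,u)}=X_t\ldots X_{u-1}$, and write $P[\bar a]$ for the probability of a word $\bar a$. Subwords are always contiguous.

An OOM is a triple $(\mathbb R^m,(\tau_a)_{a\in\Sigma},w_0)$ for which the numbers $\sigma\tau_{\bar a}w_0$ are the word probabilities of a stationary process. Here $\sigma$ adds the coordinates of a vector, and $\tau_{a_1\ldots a_k}=\tau_{a_k}\cdots\tau_{a_1}$. We say *valid* OOM when we wish to stress that none of these numbers is negative. We use one basic fact [10]: the least dimension of an OOM generating $P$ is

$$\dim P=\operatorname{rk}\,(P[\bar a\bar b])_{\bar a,\bar b\in\Sigma^*}.$$

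An HMM consists of a stationary finite Markov chain $(S_t)$ and an emission law for $X_t$ given $S_t$. Given $S_t$, the letters before time $t$ are independent of the letters from time $t$ on. In particular, an HMM with $n$ states has dimension at most $n$.

**Definition 1** *For processes $P,Q$ let*

$$d_L(P,Q)=\max_{A\subseteq\Sigma^L}|P[A]-Q[A]|=\tfrac12\sum_{\bar a\in\Sigma^L}|P[\bar a]-Q[\bar a]|.$$

*Let $\operatorname{oom}_{L,\varepsilon}(P)$ be the least dimension of a valid OOM $Q$ with $d_L(P,Q)\le\varepsilon$. Let $\operatorname{hmm}_{L,\varepsilon}(P)$ be the least number of states of an HMM with this property.*

Up to a factor 2, $d_L$ is the relative average deviation of word probabilities by which models are judged in [9, section 4.3]. Clearly $\operatorname{oom}_{L,\varepsilon}(P)\le\operatorname{hmm}_{L,\varepsilon}(P)$.

## 3 The worst case

### 3.1 An HMM for an arbitrary source

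The upper bound uses the familiar device of cutting a process into blocks with a random phase (cf. [15]).

**Proposition 1** *Let $\ell\ge1$ be an integer with $(L-1)/2\le\ell\le L-1$. For every $P$ there is an HMM $Q$ with at most $\ell s^\ell$ states and $d_L(P,Q)\le(L-1-\ell)/\ell$.*

Proof. Consider the Markov chain on the words of length $\ell$ and positive probability, with transition probabilities $P[\bar b\mid\bar a]$. The $\ell$-block law of $P$ is invariant, and two consecutive words have the $2\ell$-block law of $P$. Concatenate the words and shift by a uniform phase. This is an HMM whose state is the current word together with a position in it.

A window of length $L$ lies within two consecutive words for $2\ell-L+1$ of the $\ell$ phases. For each of these phases it has exactly the right distribution. The other phases have total probability $(L-1-\ell)/\ell$. □

### 3.2 A source which is hard for OOMs

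We need an elementary consequence of validity.

**Proposition 2** *Let $\dim Q\le m$. Let $\bar a_1,\ldots,\bar a_N$ have positive probability, and let $\bar b_1,\ldots,\bar b_N$ be distinct words of a common length. Then $\sum_iQ[\bar b_i\mid\bar a_i]\le m$.*

Proof. The matrix $(Q[\bar b_j\mid\bar a_i])_{i,j}$ is non-negative with row sums at most 1, so its eigenvalues have modulus at most 1. At most $m$ of them are nonzero. Hence its trace is at most $m$. □

A *de Bruijn sequence* of order $r$ has period $s^r$ and contains each word of length $r$ exactly once per period. Such sequences exist for all $r$ and $s$, by the Euler tour argument (cf. [2]). The *de Bruijn source* of order $r$ is a uniformly random shift of one of them.

**Proposition 3** *Let $P$ be a de Bruijn source of order $r$, where $r<L\le2r$. Every process $Q$ with $\dim Q\le m$ satisfies*

$$d_L(P,Q)\ \ge\ \frac{L-r}{r}-2\sqrt{m/s^r}.$$

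Proof. Put $N=s^r$ and $K=\sqrt{N/m}$. Call a word *legal* if it occurs in the de Bruijn sequence. Call $\bar a\in\Sigma^r$ *light* if $Q[\bar a]\le K/N$. Let $A$ be the set of legal words of length $L$ whose first $r$ letters form a light word. At most $N/K$ words are not light, so

$$P[A]\ge1-1/K. \tag{1}$$

We split the event $X_{[0,L)}\in A$ according to whether $X_{[0,2r)}$ is legal.

Each $\bar a\in\Sigma^r$ has a unique legal continuation $\bar a^+\in\Sigma^r$, and the map $\bar a\mapsto\bar a^+$ is a bijection. By proposition 2,

$$Q[X_{[0,L)}\in A,\ X_{[0,2r)}\text{ legal}]=\sum_{\bar a\text{ light}}Q[\bar a\bar a^+]\le Km/N. \tag{2}$$

For the other part, let $p_k$ be the $Q$-probability that $k$ consecutive letters form a legal word. The legal next letter after a legal word of length $k\ge r$ is determined by its last $r$ letters. By stationarity,

$$p_k-p_{k+1}=Q[X_{[-k,0)}\text{ legal},\ X_{[-r,1)}\text{ not legal}]\qquad(k\ge r).$$

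These differences are non-increasing in $k$. The $r$ differences with $r\le k<2r$ have sum at most 1. The last $2r-L$ of them therefore satisfy

$$p_L-p_{2r}\le(2r-L)/r. \tag{3}$$

By (2) and (3), $Q[A]\le Km/N+(2r-L)/r$. Subtracting this from (1) gives the claim. □

We can now state the first main result.

**Proposition 4** *Fix $s\ge2$ and $\varepsilon\in(0,1)$. For all sufficiently large $L$,*

$$\frac{s^{L/(1+\varepsilon)}}{4s^2L^2}\ \le\ \max_P\operatorname{oom}_{L,\varepsilon}(P)\ \le\ \max_P\operatorname{hmm}_{L,\varepsilon}(P)\ \le\ sL\,s^{L/(1+\varepsilon)},$$

*where $P$ ranges over all stationary processes over $\Sigma$.*

Proof. For the upper bound, use proposition 1 with $\ell=\lceil(L-1)/(1+\varepsilon)\rceil$.

For the lower bound, put $r=\lfloor L/(1+\varepsilon)\rfloor-1$. For large $L$ we have $r<L\le2r$ and $(L-r)/r\ge\varepsilon+1/L$. By proposition 3, an error of at most $\varepsilon$ forces $m\ge s^r/(4L^2)$. □

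The periodicity of the source is inessential. Suppose that at each step, with probability $L^{-3}$, we draw a uniform letter in place of the legal successor of the last $r$ letters. This gives a Markov source of order $r$ in which every letter always has positive probability. Its $r$-blocks are still uniform, and its $d_L$-distance from the de Bruijn source is at most $L^{-2}$. The lower bound holds for it with a different constant.

### 3.3 A consequence for model induction

The algorithm of [9] seems at first to beat proposition 4. Take all words of length $k$ as test words, and take the corresponding singletons as characteristic events. With exact probabilities, the algorithm forms

$$V=(P[\bar b\bar c])_{\bar c,\bar b},\qquad W_a=(P[\bar ba\bar c])_{\bar c,\bar b},\qquad w_0=(P[\bar c])_{\bar c}\qquad(\bar b,\bar c\in\Sigma^k)$$

and returns $\tau_a=W_aV^{-1}$. The result has dimension $s^k$.

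**Proposition 5** *Let $L=2k+1$.*

1. *If $V$ is regular, then $\sigma\tau_{\bar a}w_0=P[\bar a]$ for all $\bar a\in\Sigma^L$.*
2. *For large $k$ there is a source $P$ with regular $V$ such that every valid OOM $Q$ of dimension at most $s^k$ has $d_L(P,Q)\ge1-O((\log L)/L)$.*

Proof. (1) Put $v_{\bar b}=(P[\bar b\bar c])_{\bar c\in\Sigma^k}$. We have $\tau_av_{\bar b}=v_{\bar ba}$ for $|\bar b|=k$. Summing over left extensions gives the same for $|\bar b|<k$. Hence $\tau_{\bar b}w_0=v_{\bar b}$ for $|\bar b|\le k+1$.

For $|\bar c|\le k$, let the functional $e_{\bar c}$ add the coordinates whose index begins with $\bar c$. If $|\bar c|<k$, then $e_{\bar c}\tau_a=e_{a\bar c}$, since the two sides agree on the columns of $V$. Hence $\sigma\tau_{\bar c}=e_{\bar c}$ for $|\bar c|\le k$. For $|\bar b|=k+1$ and $|\bar c|=k$ we get $\sigma\tau_{\bar b\bar c}w_0=e_{\bar c}v_{\bar b}=P[\bar b\bar c]$.

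(2) Let $P_0$ and $P_1$ be de Bruijn sources of orders $k+2\lceil\log L\rceil$ and $k$. Proposition 3 gives the asserted distance for $P_0$. The matrix $V$ of $P_1$ is a multiple of a permutation matrix. Thus $\det V$ for the mixture $(1-t)P_0+tP_1$ is a nonzero polynomial in $t$. Choose $t\in(0,1/L)$ which is not a root. Passing from $P_0$ to this mixture changes distances by at most $1/L$. □

Jaeger notes that a reconstruction in too few dimensions may be invalid. On these sources the reconstruction fits the $L$-blocks perfectly, and every valid replacement of the same dimension loses almost the entire fit.

## 4 Small OOMs which are nearly worst-case sources for HMMs

This section proves the second main result.

**Proposition 6** *For every $s\ge2$ and $\delta>0$ there is a constant $C$ such that for all sufficiently large $L$ there is a stationary process $P$ with the following properties.*

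1. *$\dim P\le L^C$.*
2. *For every $\alpha\in[\frac12,1]$, every HMM $Q$ with at most $s^{\alpha L}$ states satisfies*
$$d_L(P,Q)\ge\frac1\alpha-1-\delta.$$

Taking $\alpha=1/(1+\varepsilon+2\delta)$ shows that

$$\operatorname{hmm}_{L,\varepsilon}(P)>s^{L/(1+\varepsilon+2\delta)}\qquad\text{for all }0<\varepsilon\le1-2\delta.$$

By proposition 4, no source at all has an exponent greater than $1/(1+\varepsilon)$.

The proof has three steps. We declare certain pairs of short words to be in conflict, in such a way that two independent, unpredictable words almost always contain a conflict. We then build a small OOM which suppresses conflicts. Finally we show that an HMM can suppress them only by storing long stretches of its output in its state.

### 4.1 A random conflict relation

**Definition 2** *Let $G\subseteq\Sigma^\lambda\times\Sigma^\lambda$. For a word $\bar x$, let $Z(\bar x)$ be the number of pairs of positions $(t,u)$ with $t+\lambda\le u$ and*

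$$(\bar x_{[t,t+\lambda)},\bar x_{[u,u+\lambda)})\in G.$$

*The word is* clean *if $Z(\bar x)=0$.*

Subwords of clean words are clean.

**Proposition 7** *Fix $\eta\in(0,1)$ and $C_0\ge32/\eta$. Put*

$$K=64\ln(2s)/\eta^3,\qquad\lambda=\lceil C_0\log L\rceil.$$

*Let $G$ contain each pair independently with probability $q=K/L^2$. With probability tending to 1 as $L\to\infty$, the following holds. Whenever $0\le i\le L$, and $\mu,\nu$ are non-negative weights on $\Sigma^i,\Sigma^{L-i}$, each of total mass at most 1 and with all values at most $s^{-\eta L}$, then*

$$\sum_{\bar x\bar y\text{ clean}}\mu(\bar x)\nu(\bar y)\le\eta. \tag{4}$$

Proof. Consider a sequence $\bar x_1,\ldots,\bar x_L$ of words of a common length $i\le L$. A subword of $\bar x_j$ of length $\lambda$ is *new* if it occurs in none of $\bar x_1,\ldots,\bar x_{j-1}$. The sequence is *rich* if each $\bar x_j$ has at least $\eta L/4$ distinct new subwords.

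*Step 1: few words have few new subwords.* Fix $\bar x_1,\ldots,\bar x_{j-1}$, and suppose that $\bar x_j$ has fewer than $\eta L/4$ distinct new subwords. We encode $\bar x_j$ from left to right, in the manner of Ziv and Lempel [16].

- Suppose that at least $\lambda$ letters remain, and that the next $\lambda$ letters also occur in an earlier word or starting at an earlier position of $\bar x_j$. Record the current position and a pointer to that occurrence, and advance by $\lambda$.
- Otherwise record the next letter and advance by one.

The record determines $\bar x_j$, since overlapping copies can be decoded letter by letter.

There are at most $L/\lambda$ entries of the first kind, each with at most $L^3$ possible values. The number of possible lists of them is at most

$$(L^3+1)^{L/\lambda}\le s^{4L/C_0}\le s^{\eta L/8}.$$

This list determines the positions of the recorded letters. Each recorded letter, apart from those in the last $\lambda$ positions, starts the first occurrence of a new subword. So there are at most $\eta L/4+\lambda$ recorded letters. For large $L$ there are therefore at most $s^{\eta L/2}$ possibilities for $\bar x_j$.

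*Step 2: a violation of (4) has a small witness.* Suppose that $\mu,\nu$ violate (4). Then both have mass greater than $\eta$. After normalization to probability distributions, their values are at most $s^{-\eta L}/\eta$, and an independent pair is clean with probability greater than $\eta$.

Draw $\bar x_1,\ldots,\bar x_L$ and $\bar y_1,\ldots,\bar y_L$ independently from the two distributions. By step 1, both sequences are rich except with probability at most $2Ls^{-\eta L/2}/\eta$. The fraction of pairs $(j,k)$ with $\bar x_j\bar y_k$ clean has mean greater than $\eta$. It is therefore at least $\eta/2$ with probability at least $\eta/2$. For large $L$, there exist two rich sequences with at least $\eta L^2/2$ clean pairs.

*Step 3: witnesses are unlikely.* Fix $i$, two rich sequences, and a set $J$ of at least $\eta L^2/2$ index pairs. Let $A_j$ and $B_k$ be the sets of new subwords of $\bar x_j$ and $\bar y_k$. The rectangles $A_j\times B_k$ are pairwise disjoint, and each has at least $(\eta L/4)^2$ elements.

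If $\bar x_j\bar y_k$ is clean, then $G$ misses $A_j\times B_k$. This happens for all $(j,k)\in J$ with probability at most

$$\exp\Big(-q\cdot\frac{\eta^2L^2}{16}\cdot\frac{\eta L^2}{2}\Big)=(2s)^{-2L^2}.$$

There are at most $(L+1)s^{L^2}2^{L^2}$ choices of $i$, the two sequences and $J$. The union bound completes the proof. □

Note that $K$ does not depend on $C_0$. We may lengthen the conflicting words without increasing the expected number of conflicts, and the next step relies on this.

### 4.2 An OOM which suppresses conflicts

A uniformly random word of length $O(L)$ has a bounded expected number of conflicts. A polynomial of bounded degree in $Z$ can therefore remove almost all the weight from the words which are not clean.

**Proposition 8** *For every $\eta\in(0,1)$ there are constants $C,\theta>0$, depending only on $\eta$ and $s$, with the following property. For all large $L$ there are a relation $G$ satisfying the conclusion of proposition 7 and a stationary process $P$ with $\dim P\le L^C$, such that for every $F\subseteq\Sigma^L$,*

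$$P[X_{[0,L)}\text{ is not clean or lies in }F]\le2\eta+\frac{|F|}{\theta s^L}. \tag{5}$$

Proof. Take $K$ from proposition 7, and put $M=2K/\eta^2$ and $\theta=e^{-2M}/2$. Choose an integer $D\ge1$ such that

$$\sum_{z>D}\frac{(4M)^z}{z!}\le\frac{\eta\theta^2}{4}.$$

Then put $C_0=\max\{32/\eta,\,4D+3\}$, and take $\lambda$, $q$ and the random relation $G$ as in proposition 7. Let $\Lambda=\lceil L/\eta\rceil$, so that $q\Lambda^2/2\le M$. Define

$$p(z)=\prod_{j=1}^D(1-z/j).$$

Then $p(0)=1$ and $p(1)=\cdots=p(D)=0$. For integers $z>D$ we have $|p(z)|=\binom{z-1}{D}\le\min\{2^z,z^D\}$.

*Choice of $G$.* Consider the random quantities

$$A=s^{-\Lambda}\,\#\{\bar x\in\Sigma^\Lambda\text{ clean}\},\qquad B=s^{-\Lambda}\sum_{\bar x\in\Sigma^\Lambda\text{ not clean}}p(Z(\bar x))^2.$$

A fixed word involves at most $\Lambda^2/2$ pairs of subwords. For large $L$ it is clean with probability at least $(1-q)^{\Lambda^2/2}\ge e^{-2M}=2\theta$. Since $A\le1$, it follows that $A\ge\theta$ with probability at least $\theta$.

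If the subwords of $\bar x$ of length $\lambda$ are all distinct, then $Z(\bar x)$ is binomial with mean at most $M$. It then takes the value $z$ with probability at most $M^z/z!$.

Two given positions of a uniform word start the same subword of length $\lambda$ with probability $s^{-\lambda}$, also when the occurrences overlap. Hence the remaining words form a fraction at most $\Lambda^2s^{-\lambda}$ of $\Sigma^\Lambda$. For them we use $p(Z)^2\le\Lambda^{4D}$. Since $s^\lambda\ge L^{4D+3}$, we obtain for large $L$

$$E[B]\le\sum_{z>D}\frac{(4M)^z}{z!}+\Lambda^{4D+2}s^{-\lambda}\le\frac{\eta\theta^2}{2}.$$

By Markov's inequality, $B>\eta\theta$ with probability at most $\theta/2$. Thus with probability at least $\theta/2$ we have both $A\ge\theta$ and $B\le\eta\theta$. As $\theta$ does not depend on $L$, for large $L$ we can fix such a $G$ which also satisfies the conclusion of proposition 7.

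*The source.* Define a probability distribution on $\Sigma^\Lambda$ by

$$\pi(\bar x)=\frac{p(Z(\bar x))^2}{s^\Lambda(A+B)}.$$

The words which are not clean have total probability at most $\eta$. Each clean word has probability at most $s^{-\Lambda}/\theta$. Let $P$ be the concatenation of independent blocks with law $\pi$, shifted by a uniform phase.

A window of length $L$ crosses a block boundary with probability at most $\eta$. Condition on a phase for which it does not. Its block fails to be clean with probability at most $\eta$. The probability that the block is clean and the window lies in $F$ is at most $|F|s^{\Lambda-L}\cdot s^{-\Lambda}/\theta$. This proves (5).

*The dimension.* For a function $f$ on $\Sigma^\Lambda$, let $\operatorname{rk}_jf$ be the rank of the matrix $(f(\bar x\bar y))$ with $\bar x\in\Sigma^j$ and $\bar y\in\Sigma^{\Lambda-j}$. This rank is subadditive under sums and submultiplicative under pointwise products.

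The function $Z$ is a sum of at most $\Lambda^2/2$ indicators. Each depends on $2\lambda$ letters, and one side of the cut contains at most $\lambda$ of them. Each indicator therefore has rank at most $s^\lambda$. Since $\pi$ is a constant times a product of $2D$ affine functions of $Z$,

$$\operatorname{rk}_j\pi\le(\Lambda^2s^\lambda)^{2D}.$$

Condition on the phase for which $j$ letters of the current block precede time 0. By independence of the blocks, the probability of seeing $\bar a$ just before time 0 and $\bar b$ from time 0 on has the form

$$\sum_{\bar x\in\Sigma^j,\ \bar y\in\Sigma^{\Lambda-j}}\phi_j(\bar a,\bar x)\,\pi(\bar x\bar y)\,\psi_j(\bar y,\bar b).$$

As a matrix in $\bar a,\bar b$, this has rank at most $\operatorname{rk}_j\pi$. Averaging over $j$ gives $\dim P\le\Lambda(\Lambda^2s^\lambda)^{2D}$. Since $s^\lambda\le sL^{C_0}$, this is at most $L^C$ for a suitable $C$ and large $L$. □

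### 4.3 The lower bound for HMMs

A single cut through a window cannot give an exponent above $1/2$, because a state could simply store the shorter side. We shall instead use the fact that one hidden state must serve all the windows which contain it.

Proof of proposition 6. Choose an integer $R\ge\max\{4,14/\delta\}$ and put $\eta=R^{-2}$. Take $G$ and $P$ from proposition 8. This gives statement 1.

Let $Q$ be an HMM with at most $s^{\alpha L}$ states, all of positive probability. Put

$$h=\lfloor L/R\rfloor,\qquad\ell=\lceil(\alpha+3\eta)L\rceil,\qquad b=\lceil\ell/h\rceil,\qquad g=R-b.$$

For large $L$, uniformly in $\alpha$, we have $\alpha R\le b\le\alpha R+3$. As $\alpha\ge1/2$, this implies

$$\frac Rb\ge\frac1\alpha-\frac{12}R. \tag{6}$$

If $b\ge R$, then (6) shows that statement 2 is trivial. So assume $b<R$. Then $1\le g\le b$ and $\ell<L$.

*Step 1: the words which a state can predict.* Let $\xi$ be a state. Call $\bar x$ *left-likely* for $\xi$, and $\bar y$ *right-likely* for $\xi$, if respectively

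$$Q[X_{[-|\bar x|,0)}=\bar x\mid S_0=\xi]>s^{-\eta L},\qquad Q[X_{[0,|\bar y|)}=\bar y\mid S_0=\xi]>s^{-\eta L}.$$

The empty word is likely on both sides. Suffixes of left-likely words are left-likely, and prefixes of right-likely words are right-likely. For each state, side and length there are at most $s^{\eta L}$ likely words.

A word of length $\ell$ is *listed* if it can be written as $\bar x\bar y$, with $\bar x$ left-likely and $\bar y$ right-likely for the same state. The number of listed words is at most

$$(\ell+1)s^{(\alpha+2\eta)L}\le Ls^{\ell-\eta L}.$$

Let $F$ be the set of words of length $L$ with a listed subword. Then $|F|s^{-L}\le L^2s^{-\eta L}$.

Call a word of length $L$ *good* if it is clean and outside $F$, and *bad* otherwise. By (5), for large $L$,

$$P[\text{bad}]\le3\eta. \tag{7}$$

*Step 2: regular cuts.* From now on all probabilities refer to $Q$. For $t\in\mathbb Z$, *window $t$* is the word $X_{[th,th+L)}$.

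Fix $c\in\mathbb Z$ and consider the cut at time $ch$. For $0\le k\le R$, it divides window $c-k$ into a left part of length $kh$ and a right part of length $L-kh$. Call $c$ *regular* if each clean window among these $R+1$ has a left-likely left part or a right-likely right part, for the state $S_{ch}$.

Given $S_{ch}$, the two parts of a window are independent. Restrict their conditional distributions to the words which are not likely, and apply (4). The probability that the window is clean and neither part is likely is then at most $\eta$. Hence

$$Q[c\text{ is regular}]\ge1-(R+1)\eta. \tag{8}$$

*Step 3: a regular cut forces a run of bad windows.* Let $c$ be regular, and consider those $k\in\{0,\ldots,R\}$ for which window $c-k$ is good. Call such a $k$ a *left index* if the left part of its window is left-likely, and a *right index* otherwise. By regularity, the window of a right index has a right-likely right part. Since suffixes of left-likely words are left-likely, every left index is smaller than every right index.

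Let $k_-$ be the largest left index, and $\bar x$ the left part of its window. If there is no left index, let $k_-=0$ and let $\bar x$ be empty. Let $k_+$ be the smallest right index, and $\bar y$ the right part of its window. If there is no right index, let $k_+=R$ and let $\bar y$ be empty. In all cases

$$|\bar x\bar y|\ge(R-k_++k_-)h.$$

If a left index exists, then $\bar x\bar y$ is a subword of the good window $c-k_-$, because $k_-\le k_+$. If only right indices exist, it is a subword of the good window $c-k_+$. Otherwise it is empty.

If $|\bar x\bar y|\ge\ell$, then a suffix of $\bar x$ followed by a prefix of $\bar y$ would be a listed word inside a good window. This is impossible, so $|\bar x\bar y|<\ell\le bh$. It follows that

$$k_+-k_--1\ge R-b=g.$$

All windows $c-k$ with $k_-<k<k_+$ are bad. Thus there are $g$ consecutive bad windows among those numbered $c-R+1,\ldots,c-1$.

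*Step 4: the frequency of bad windows.* Say that $t$ *opens a run* if windows $t,\ldots,t+g-1$ are all bad. Let $f(j)$ be the probability that at least one of $1,\ldots,j$ opens a run, with $f(0)=0$.

If $c$ is regular, then by step 3 one of the $b$ numbers $c-R+1,\ldots,c-g$ opens a run. By (8) and stationarity, $f(b)\ge1-(R+1)\eta$. Stationarity also gives

$$f(j+1)-f(j)=Q[0\text{ opens a run and none of }1,\ldots,j\text{ does}].$$

These increments are non-increasing, so $f(g)\ge(g/b)f(b)$. Window 0 is bad whenever one of $-g+1,\ldots,0$ opens a run. Therefore

$$Q[\text{bad}]\ge f(g)\ge\frac gb-(R+1)\eta.$$

Together with (6) and (7), this yields

$$d_L(P,Q)\ge\frac Rb-1-(R+4)\eta\ge\frac1\alpha-1-\frac{14}R\ge\frac1\alpha-1-\delta.\qquad\Box$$

### 4.4 Two complements

The dimension in proposition 6 cannot be made smaller than a power of $L$. This follows from a standard net argument.

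**Proposition 9** *Let $\dim P\le m$, $\varepsilon\in(0,1)$ and $\Lambda=\lceil2L/\varepsilon\rceil$. Then*

$$\operatorname{hmm}_{L,\varepsilon}(P)\le s\Lambda(1+2\Lambda/\varepsilon)^m.$$

*In particular, for fixed $s$ and $\varepsilon$, a source which needs $s^{\Omega(L)}$ states has dimension $\Omega(L/\log L)$.*

Proof. The distributions $P[\,\cdot\mid\bar a]$ on $\Sigma^\Lambda$ lie in the $\ell_1$ unit ball of a space of dimension at most $m$. Choose a maximal $(\varepsilon/\Lambda)$-separated family of them which includes that of the empty history. By volume comparison it has at most $(1+2\Lambda/\varepsilon)^m$ members. Fix one representative history for each.

A generator holding the representative $\bar a$ draws a letter $a$ from $P[\,\cdot\mid\bar a]$ and moves to a representative nearest to $\bar aa$. By induction on $j\le\Lambda$, the law of its next $j$ letters is within $j\varepsilon/\Lambda$ of $P[\,\cdot\mid\bar a]$ in $\ell_1$.

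Restart the generator from the empty history every $\Lambda$ steps, with a uniform phase. Each block has total variation error at most $\varepsilon/2$, and a window crosses a boundary with probability at most $\varepsilon/2$. The hidden state consists of the representative, the phase and the current letter. □

Applied to a single cut, the construction gives a statement about matrices.

**Proposition 10** *For every $\delta\in(0,1)$ there is $C$ such that the following holds for all large $k$, with $N=s^k$. There is a non-negative $N\times N$ matrix with entry sum 1 and rank at most $(\log N)^C$ whose total variation distance from every mixture of at most $N^{1-\delta}$ product distributions is at least $1-\delta$.*

Proof. Use proposition 8 with $\eta=\delta/4$ and $L=2k$. The matrix $(P[\bar x\bar y])_{\bar x,\bar y\in\Sigma^k}$ has rank polynomial in $k$.

Given a mixture, let $F$ consist of the words in which one half has probability greater than $s^{-\eta L}$ under the corresponding factor of some component. Then $|F|s^{-L}\le2N^{-\delta/2}$. The set of clean words outside $F$ has $P$-probability at least $1-3\eta$ by (5). By (4), its probability under the mixture is at most $\eta$. □

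## 5 Discussion

For exact generation, it is well known that a finite-dimensional OOM may have no finite HMM [10], and even no finite-dimensional quantum model [4]. These results do not give the cost of approximation.

Finesso, Grassi and Spreij [5] study the best HMM of a given size with respect to divergence rate. Anyszka [1] examines Hilbert space foundations for an approximation theory of OOMs. Dalzell and Brandão [3] use a criterion like $d_L$ for matrix product approximations of quantum chains. I know of no earlier determination of the worst-case exponent in proposition 4, for either class of models. Proposition 5(1) is a standard fact of partial realization; see [8] for the recovery of generic HMMs from windows of logarithmic length.

The closest predecessors of proposition 6 are quantitative separations.

- Gao et al. [7] give quantum models of dimension $D$ whose simulation by input-output HMMs takes $D^{\Omega(\log D)}$ states. Their error model requires the supports of the two distributions to agree.
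- Montanaro [12] proves that simulating measurements on a $D$-dimensional quantum message, to a sufficiently small constant accuracy, takes $\Omega(D)$ classical bits. Exponential gaps at constant error are thus known in a two-party setting.
- Kwan, Sauermann and Zhao [11] construct $N\times N$ matrices of rank $N^{o(1)}$ and non-negative rank $N^{1-o(1)}$, for exact factorization. Proposition 10 reaches $N^{1-\delta}$ with polylogarithmic rank and tolerates an error close to 1.

Proposition 6 concerns stationary processes over a fixed alphabet. It approaches the optimal exponent at every error level, and that exponent exceeds the value $1/2$ which a single cut through a window can certify.

Several ingredients of its proof are borrowed. Squaring a low-degree polynomial in a count, to obtain a non-negative matrix of small rank, is familiar from extension complexity [6, 11]. Inequality (4) is a rectangle bound of the kind used in communication complexity [13]. The compression argument uses the parsing of [16].

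The lower bounds concern whole block distributions. Predicting the next letter well on average is a weaker demand, for which short memories often suffice [14], and no claim about it is made here.

The following questions remain open.

1. What is the polynomial factor in proposition 4, and does it differ between OOMs and HMMs?
2. Can the degree $C$ in proposition 6 be taken independent of $\delta$? Can the random relation $G$ be replaced by an explicit one?
3. The sources which are hard for OOMs in section 3 have entropy rate zero or close to zero. What is the worst-case OOM exponent among sources of nearly maximal entropy rate?
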